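\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\oo}{\mathbf{0}}
\newcommand{\eb}{\bm{\beta}}
\newcommand{\eU}{\bm{\Upsilon}}
\newcommand{\ezeta}{\bm{\zeta}}
\newcommand{\exi}{\bm{\xi}}
\newcommand{\esig}{\bm{\sigma}}
\newcommand{\eX}{\mathbf{X}}
\newcommand{\eG}{\mathbf{G}}
\newcommand{\eH}{\mathbf{H}}
\newcommand{\eW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\eu}{\mathbf{u}}
\newcommand{\ew}{\mathbf{w}}
\newcommand{\ex}{\mathbf{x}}
\newcommand{\ez}{\mathbf{z}}
\newcommand{\hu}{\widehat{\mathbf{u}}}
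\newcommand{\cS}{{\mathcal{S}^*}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\toL}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\toP}{\overset{\PP}{\longrightarrow}}

\title{A short proof of the limit theorem for the\\ adaptive transfer LASSO quantile estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive transfer LASSO quantile estimator of Ciuperca (2026) has three limit laws, corresponding to three choices of its tuning parameters. We derive all three from one subgradient inequality and the first two moments of a sum of indicators. The proof needs no quadratic expansion of the loss, convexity lemma, epi-convergence or argmin theorem. The same inequality gives sparsity. In the first scenario it gives more than the limit law, under one hypothesis fewer: with probability tending to one, the estimator is exactly the source estimator restricted to the true support. In the third scenario the original statement can fail when the LASSO weights are constant, and we obtain the correct limit in that case too.

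\medskip
\noindent\textbf{Keywords:} transfer learning, adaptive LASSO, quantile regression, variational inequality.
\end{abstract}

\section{Introduction}
\label{section_intro}

Variable selection is difficult when the sample is small and the errors are far from Gaussian. If a large related sample is available, one can fit a quantile regression to it and use the result to guide the fit on the small sample. \citet{Ciuperca26} does this with two weighted $L_1$ penalties, one pulling the coefficients towards zero and the other towards the source estimate. Her main result, Theorem~3.1 of that paper, gives the rate and the limit law of the resulting estimator in three scenarios.

Here we give a shorter and more elementary proof. It rests on inequality \eqref{key} below, which compares the estimator with an arbitrary test point and involves the loss only through its subgradient at that point. A single test point settles the first scenario. In the other two, finitely many test points give tightness, and countably many identify the limit. One more test point gives sparsity.

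The estimator and the three scenarios originate in the least squares theory of \citet{TF23}, which extends that of \citet{KF00} and \citet{Zou06}. For the quantile loss, the only earlier proof we know is that of \citet{Ciuperca26}. It expands the loss to second order, computes five limit criteria (three of them for the first scenario), partly by reference to Takada and Fujisawa, and then passes from the criteria to their minimizers. The usual tools for this last step are the convexity arguments of \citet{Pollard91}, \citet{HP93} and \citet{Geyer96}; see also \citet{Kato09}. They need extra care here, since four of the five limits are infinite outside an affine subspace. Another route, through empirical processes and an argmin theorem, is taken by \citet{HWB25} for a fixed penalty at the rate $n^{1/2}$. Our proof avoids the step altogether, as it never establishes convergence of the penalized criterion.

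The ingredients have a history. Inequalities of the form \eqref{key}, and the way we identify their solutions in the limit, come from the theory of monotone operators \citep{Minty62,Browder65}. In dimension one, deducing a limit law from the values of a monotone score at fixed points goes back at least to \citet{Huber64}. In higher dimension, \citet{Brown85} and \citet{Ritov87} use monotonicity to obtain uniform approximations. Recognizing a candidate as the solution by comparing the score with the penalty levels is a standard LASSO argument, used in transfer learning by \citet{TF20} and \citet{HSLL24}. Proving sparsity by comparison with the vector whose inactive coordinates are set to zero is also standard \citep{FL01}. Our contribution is to combine these ideas into one short argument that covers all three scenarios.

Section~\ref{section_model} fixes the model and the assumptions. Section~\ref{section_results} derives the basic inequality and the moment bounds, and states the theorems. Section~\ref{section_proofs} proves them.

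\section{Model and estimation method}
\label{section_model}

We begin with notation. Bold symbols denote vectors and matrices, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the usual norms. For $J\subseteq\{1,\dots,p\}$, we write $\eu_J$ for the subvector of $\eu$ indexed by $J$, and $\cU_J\equiv\{\eu\in\R^p;\ \eu_{J^c}=\oo\}$. The arrows $\toL$ and $\toP$ denote convergence in law and in probability. The dimension $p$ is fixed, and limits are taken along a sequence $(m,n)\to\infty$ with $n/m\to r_0\in[0,\infty)$.

The observations satisfy
\[
Y_i=\eX_i^\top\eb^*+\varepsilon_i,\qquad i=1,\dots,m+n,
\]
with deterministic $\eX_i\in\R^p$. The first $m$ observations are the source data. Those indexed by $I\equiv\{m+1,\dots,m+n\}$ are the target data. Let $\cS\equiv\{j;\ \beta_j^*\neq0\}$ and $\cU\equiv\cU_{\cS}$.

Fix $\tau\in(0,1)$ and put $\rho_\tau(r)\equiv r(\tau-\ind_{r\le0})$. The source estimator $\widetilde\eb_m$ minimizes $\sum_{i=1}^m\rho_\tau(Y_i-\eX_i^\top\eb)$. The adaptive transfer LASSO quantile estimator $\widehat\eb_n$ minimizes
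\begin{equation}
\label{criterion}
\sum_{i\in I}\rho_\tau(Y_i-\eX_i^\top\eb)
+\lambda_n\sum_{j=1}^p|\widetilde\beta_{m,j}|^{-\gamma_1}|\beta_j|
+\eta_n\sum_{j=1}^p|\widetilde\beta_{m,j}|^{\gamma_2}|\beta_j-\widetilde\beta_{m,j}|,
\end{equation}
where $\lambda_n,\eta_n\ge0$ are deterministic and $\gamma_1,\gamma_2\ge0$ are fixed. Any measurable choice of minimizers is allowed.

The assumptions are those of \citet{Ciuperca26}.
\begin{description}
\item[(A1)] The errors are i.i.d.\ with distribution function $F$, and $F(0)=\tau$. Near $0$, their density $f$ is positive and has a bounded derivative.
\item[(A2)] Both $m^{-1}\sum_{i=1}^m\eX_i\eX_i^\top$ and $n^{-1}\sum_{i\in I}\eX_i\eX_i^\top$ converge to a positive definite matrix $\eU$.
\item[(A3)] $\max_{i\le m+n}\|\eX_i\|_2=o\big(\min(m^{1/2},n^{1/2},n/\lambda_n)\big)$.
\end{description}
In that paper (A2) is written once and applied to each of the two samples; we have displayed both uses.

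Put $\eH\equiv f(0)\eU$. Under these assumptions the ordinary quantile estimator satisfies
\begin{equation}
\label{source}
\ez_m\equiv m^{1/2}(\widetilde\eb_m-\eb^*)\toL\ez\sim\mathcal N\big(\oo,\tau(1-\tau)f(0)^{-2}\eU^{-1}\big).
\end{equation}
This is classical \citep[Theorem~4.1]{Koenker05}, and Section~\ref{section_proofs} also recovers it as the unpenalized case of our argument. By \eqref{source}, the probability that some $\widetilde\beta_{m,j}$ vanishes tends to zero. We may therefore ignore that event.

\section{Asymptotic properties of $\widehat\eb_n$}
\label{section_results}

Before stating the results we rescale the problem and examine the score. Take $l=n^{1/2}$ in cases (i) and (ii) of Theorem~\ref{main} below, and $l=n/\lambda_n$ in case (iii). In each case
\begin{equation}
\label{scale}
l\to\infty,\qquad l^2=O(n),\qquad
\delta_n\equiv l^{-1}\max_{i\in I}\|\eX_i\|_2\to0,\qquad
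\frac1n\sum_{i\in I}\|\eX_i\|_2^2=O(1).
\end{equation}
Suppressing the indices $m$ and $n$, set
\[
\hu\equiv l(\widehat\eb_n-\eb^*),\qquad
\ezeta\equiv l(\widetilde\eb_m-\eb^*),\qquad
a_j\equiv\frac{l\lambda_n}{n}|\widetilde\beta_{m,j}|^{-\gamma_1},\qquad
b_j\equiv\frac{l\eta_n}{n}|\widetilde\beta_{m,j}|^{\gamma_2}.
\]
Multiplying \eqref{criterion} by $l^2/n$ shows that $\hu$ minimizes $M+Q$, where
\begin{gather*}
M(\eu)\equiv\frac{l^2}{n}\sum_{i\in I}\rho_\tau(\varepsilon_i-\eX_i^\top\eu/l),
\qquad Q(\eu)\equiv\sum_{j=1}^pQ_j(u_j),\\
Q_j(t)\equiv a_j\big(|t+l\beta_j^*|-|l\beta_j^*|\big)+b_j\big(|t-\zeta_j|-|\zeta_j|\big).
\end{gather*}
Note that $Q_j(0)=0$. A subgradient of the convex function $M$ at $\eu$ is the score
\[
\eG(\eu)\equiv\frac ln\sum_{i\in I}\eX_i\big(\ind_{\varepsilon_i\le\eX_i^\top\eu/l}-\tau\big).
\]
Hence $\eG(\eu)^\top(\hu-\eu)\le M(\hu)-M(\eu)\le Q(\eu)-Q(\hu)$. This is our basic inequality:
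\begin{equation}
\label{key}
\eG(\eu)^\top(\hu-\eu)+Q(\hu)-Q(\eu)\le0\qquad\text{for all }\eu\in\R^p.
\end{equation}
It holds for every realization of the data, so the test point $\eu$ may be random.

We need three facts about $\eG$. First, the terms of $\eG(\oo)$ are independent and centered, and $\max_{i\in I}\|\eX_i\|_2=o(n^{1/2})$. Lindeberg's central limit theorem gives
\begin{equation}
\label{clt}
n^{1/2}l^{-1}\eG(\oo)\toL\eW\sim\mathcal N\big(\oo,\tau(1-\tau)\eU\big).
\end{equation}

Second, (A1) provides a constant $c$ such that $\PP[|\varepsilon_i|\le t]\le ct$ for all $t\ge0$. For $\|\eu\|_2\le K$, the $i$th indicators in $\eG(\eu)$ and $\eG(\oo)$ can differ only on the event
\[
E_i\equiv\big\{|\varepsilon_i|\le K\|\eX_i\|_2/l\big\},\qquad\text{where }\ \PP[E_i]\le cK\|\eX_i\|_2/l\le cK\delta_n.
\]
For fixed $\eu$ in this ball, \eqref{scale} and $F(t)-F(0)=f(0)t+o(t)$ therefore give
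\begin{align*}
\EE[\eG(\eu)-\eG(\oo)]&=\frac ln\sum_{i\in I}\eX_i\big(F(\eX_i^\top\eu/l)-F(0)\big)\to\eH\eu,\\
\operatorname{tr}\operatorname{Var}[\eG(\eu)-\eG(\oo)]&\le cK\delta_n\frac{l^2}{n^2}\sum_{i\in I}\|\eX_i\|_2^2\to0.
\end{align*}
By Chebyshev's inequality,
\begin{equation}
\label{linear}
\eG(\eu)=\eG(\oo)+\eH\eu+o_\PP(1)\qquad\text{for each fixed }\eu.
\end{equation}

Third, with the same events,
\[
\EE\Big[\sup_{\|\eu\|_2\le K}\|\eG(\eu)-\eG(\oo)\|_2\Big]
\le\frac ln\sum_{i\in I}\|\eX_i\|_2\,\PP[E_i]
\le\frac{cK}{n}\sum_{i\in I}\|\eX_i\|_2^2=O(1).
\]
By Markov's inequality and \eqref{clt},
\begin{equation}
\label{bounded}
\eG(\eu_n)=O_\PP(1)\qquad\text{for every random sequence }\eu_n=O_\PP(1).
\end{equation}

In the following theorem, $\ez$ and $\eW$ are independent with the laws in \eqref{source} and \eqref{clt}, and $s_j\equiv\sgn(\beta_j^*)|\beta_j^*|^{-\gamma_1}$ for $j\in\cS$.

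\begin{theorem}
\label{main}
Assume (A1), (A2) and (A3).
\begin{itemize}
\item[(i)] Suppose that $m^{\gamma_1/2}n^{-1/2}\lambda_n\to\infty$, $n^{-1/2}\eta_n\to\infty$, $\eta_n/\lambda_n\to\infty$ and $m^{-(\gamma_1+\gamma_2)/2}\eta_n/\lambda_n\to0$. Then, with probability tending to one, $\widehat\beta_{n,j}=\widetilde\beta_{m,j}\ind_{j\in\cS}$ for all $j$. In particular,
\[
m^{1/2}(\widehat\eb_n-\eb^*)\toL(z_j\ind_{j\in\cS})_{1\le j\le p}.
\]
\item[(ii)] Suppose that $m^{\gamma_1/2}n^{-1/2}\lambda_n\to\infty$, $n^{-1/2}\lambda_n\to\lambda_0\ge0$ and $n^{-1/2}\eta_n\to\eta_0\ge0$. Then
\[
n^{1/2}(\widehat\eb_n-\eb^*)\toL\argmin_{\eu\in\cU}\Big(\tfrac12\eu^\top\eH\eu+\eu^\top\eW
+\sum_{j\in\cS}\big(\lambda_0s_ju_j+\eta_0|\beta_j^*|^{\gamma_2}|u_j-r_0^{1/2}z_j|\big)\Big).
\]
\item[(iii)] Suppose that $n^{-1/2}\lambda_n\to\infty$, $\lambda_n/n\to0$ and $\eta_n/\lambda_n\to0$. If $\gamma_1>0$, then
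\begin{equation}
\label{limit3}
\frac n{\lambda_n}(\widehat\eb_n-\eb^*)\toL\argmin_{\eu\in\cU}\Big(\tfrac12\eu^\top\eH\eu+\sum_{j\in\cS}s_ju_j\Big).
\end{equation}
If $\gamma_1=0$, then
\begin{equation}
\label{limit3zero}
\frac n{\lambda_n}(\widehat\eb_n-\eb^*)\toL\argmin_{\eu\in\R^p}\Big(\tfrac12\eu^\top\eH\eu+\sum_{j\in\cS}s_ju_j+\sum_{j\notin\cS}|u_j|\Big).
\end{equation}
\end{itemize}
\end{theorem}

This is Theorem~3.1 of \citet{Ciuperca26}, with two differences. In case (i), the original statement also requires $m^{\gamma_1/2}\lambda_n/\eta_n$ to converge, and asserts only the limit law. The exact equality on $\cS$ is the property that \citet{TF23} call invariant variable selection consistency.

In case (iii), the original statement asserts \eqref{limit3} for $\gamma_1=0$ as well, where it can be false. For example, take $p=2$, $\eb^*=(1,0)^\top$, $\tau=1/2$, errors uniform on $[-1/2,1/2]$, $m=n$, $\lambda_n=n^{3/4}$ and $\eta_n=1$. Let $\eX_i$ alternate between $(1,1)^\top$ and $(1,3)^\top$. All the hypotheses hold, and $\eH=\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$. The limit in \eqref{limit3zero} is $(-3,1)^\top$, since $\eH(-3,1)^\top+(1,1)^\top=\oo$. Formula \eqref{limit3} would give $(-1,0)^\top$. The limit \eqref{limit3zero} is the quantile analogue of \citet[Lemma~3]{Zou06}.

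The sparsity property follows from the same inequality. Let $\widehat{\mathcal S}_{m,n}\equiv\{j;\ \widehat\beta_{n,j}\neq0\}$.

\begin{theorem}
\label{sparse}
In each case of Theorem~\ref{main}, with $\gamma_1>0$ in case (iii), we have $\PP[\widehat{\mathcal S}_{m,n}=\cS]\to1$.
\end{theorem}

The example above shows that the restriction on $\gamma_1$ is needed. Theorem~3.2 of \citet{Ciuperca26} gives sparsity with a bounded target design in place of (A3). Our proofs cover that setting too. They use (A3) only to obtain $\delta_n\to0$, which is then immediate, and $\max_{i\le m}\|\eX_i\|_2=o(m^{1/2})$, which follows from the convergence of $m^{-1}\sum_{i\le m}\|\eX_i\|_2^2$ as $m\to\infty$.

\section{Proofs of Theorems}
\label{section_proofs}

Cases (ii) and (iii) will be read off from the following lemma. Case (i) does not need it.

\begin{lemma}
\label{limit}
Let $J\subseteq\{1,\dots,p\}$. Suppose that $(\eG(\oo),\ezeta)\toL(\ew,\exi)$ and that:
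\begin{itemize}
\item[(a)] there are $A\toP\infty$ and $B=O_\PP(1)$ such that, for all $t\in\R$, $Q_j(t)\ge A|t|$ if $j\notin J$ and $|Q_j(t)|\le B|t|$ if $j\in J$;
\item[(b)] there is a continuous $q:\R^p\times\R^p\to\R$, convex in its first argument, such that $\sum_{j\in J}Q_j(u_{n,j})=q(\eu_n,\ezeta)+o_\PP(1)$ whenever $\eu_n=O_\PP(1)$.
\end{itemize}
Then $\hu\toL\argmin_{\eu\in\cU_J}V(\eu)$, where $V(\eu)\equiv\frac12\eu^\top\eH\eu+\eu^\top\ew+q(\eu,\exi)$.
\end{lemma}

\begin{proof}
\emph{Tightness.} Fix $K>0$. Since $\eH$ is positive definite, for each $\esig\in\{-1,1\}^J$ there is a unique $\eu\in\cU_J$ with $(\eH\eu)_J=K\esig$. These are finitely many deterministic points, so \eqref{linear} holds at all of them simultaneously. Choose the one for which $\sigma_j\widehat u_j=|\widehat u_j|$ for all $j\in J$, and write \eqref{key} as
\[
\eG(\eu)^\top\hu+Q(\hu)\le\eG(\eu)^\top\eu+Q(\eu).
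\]
By \eqref{linear} and (a), this gives
\[
\big(K-B-\|\eG(\oo)\|_\infty-o_\PP(1)\big)\|\hu_J\|_1+\big(A-O_\PP(1)\big)\|\hu_{J^c}\|_1\le O_\PP(1).
\]
The variable $B+\|\eG(\oo)\|_\infty$ is $O_\PP(1)$ and does not depend on $K$. Given $\epsilon>0$, we can thus choose $K$ so that the first bracket exceeds $1$ with probability at least $1-\epsilon$ for all large $n$. The second bracket tends to infinity in probability. As $\epsilon$ is arbitrary, $\hu_J=O_\PP(1)$ and $\hu_{J^c}=o_\PP(1)$.

\emph{Identification of the limit.} By Prohorov's theorem, every subsequence has a further subsequence along which $(\hu,\eG(\oo),\ezeta)\toL(\bU,\ew,\exi)$, with $\bU\in\cU_J$. It suffices to show that $\bU$ is almost surely the unique minimizer of $V$ on $\cU_J$.

Fix $\eu\in\cU_J$. In \eqref{key}, drop the terms $Q_j(\widehat u_j)$ with $j\notin J$, which are nonnegative when $A\ge0$. By \eqref{linear}, (b) and tightness,
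\[
(\eG(\oo)+\eH\eu)^\top(\hu-\eu)+q(\hu,\ezeta)-q(\eu,\ezeta)\le o_\PP(1).
\]
The left side is a continuous function of $(\hu,\eG(\oo),\ezeta)$. Hence, almost surely,
\[
(\ew+\eH\eu)^\top(\bU-\eu)+q(\bU,\exi)-q(\eu,\exi)\le0.
\]
Outside one null set this holds for all $\eu\in\cU_J$ with rational coordinates, and so by continuity for all $\eu\in\cU_J$.

We now use Minty's device. For $\ex\in\cU_J$ and $0<t<1$, take $\eu=\bU+t(\ex-\bU)$. Convexity gives $q(\eu,\exi)-q(\bU,\exi)\le t\big(q(\ex,\exi)-q(\bU,\exi)\big)$. Dividing by $t$ and letting $t\downarrow0$, we obtain
\begin{align*}
0&\le(\ew+\eH\bU)^\top(\ex-\bU)+q(\ex,\exi)-q(\bU,\exi)\\
&=V(\ex)-V(\bU)-\tfrac12(\ex-\bU)^\top\eH(\ex-\bU).
\end{align*}
Thus $V(\ex)>V(\bU)$ for every $\ex\neq\bU$ in $\cU_J$.
\end{proof}

Neither the lemma nor \eqref{key}--\eqref{linear} relies on \eqref{source}. Applied to the source sample with $l=m^{1/2}$, $Q=0$, $\ezeta=\oo$ and $J=\{1,\dots,p\}$, they show that $\ez_m$ has the limit law $\mathcal N(\oo,\tau(1-\tau)\eH^{-1}\eU\eH^{-1})$, which is \eqref{source}.

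\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
We leave case (iii) with $\gamma_1=0$ to the end, and first evaluate the weights. For $j\in\cS$, \eqref{source} gives
\begin{equation}
\label{active}
a_j=\frac{l\lambda_n}{n}\big(|\beta_j^*|^{-\gamma_1}+o_\PP(1)\big),\qquad
b_j=\frac{l\eta_n}{n}\big(|\beta_j^*|^{\gamma_2}+o_\PP(1)\big).
\end{equation}
For $j\notin\cS$ we have $\widetilde\beta_{m,j}=m^{-1/2}z_{m,j}$ with $z_{m,j}=O_\PP(1)$, so
\[
a_j=\frac{l\lambda_nm^{\gamma_1/2}}{n}\,|z_{m,j}|^{-\gamma_1}\toP\infty,\qquad
\frac{b_j}{a_j}=\frac{\eta_n}{\lambda_nm^{(\gamma_1+\gamma_2)/2}}\,|z_{m,j}|^{\gamma_1+\gamma_2}\toP0.
\]
Indeed, the first deterministic factor is $m^{\gamma_1/2}n^{-1/2}\lambda_n$ in cases (i) and (ii), and $m^{\gamma_1/2}$ in case (iii). The second tends to zero by hypothesis in case (i). It is at most $(n^{-1/2}\eta_n)/(m^{\gamma_1/2}n^{-1/2}\lambda_n)$ in case (ii), and at most $\eta_n/\lambda_n$ in case (iii). By the triangle inequality, there is therefore $A\toP\infty$ such that
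\begin{equation}
\label{inactive}
Q_j(t)\ge(a_j-b_j)|t|\ge A|t|\qquad\text{for all }j\notin\cS,\ t\in\R.
\end{equation}

\emph{Case (i).} For $j\in\cS$, the triangle inequality gives
\[
Q_j(t)-Q_j(\zeta_j)\ge(b_j-a_j)|t-\zeta_j|.
\]
Here $b_j-a_j\toP\infty$ by \eqref{active}, since $n^{-1/2}\eta_n\to\infty$ and $\lambda_n/\eta_n\to0$. Take the test point $\eu^\circ\equiv(\zeta_j\ind_{j\in\cS})_j$. Together with \eqref{inactive}, we get $Q(\hu)-Q(\eu^\circ)\ge A'\|\hu-\eu^\circ\|_1$ with $A'\toP\infty$. Then \eqref{key} yields
\[
\big(A'-\|\eG(\eu^\circ)\|_\infty\big)\|\hu-\eu^\circ\|_1\le0.
\]
Since $\ezeta=(n/m)^{1/2}\ez_m=O_\PP(1)$, we have $\eG(\eu^\circ)=O_\PP(1)$ by \eqref{bounded}. Hence $\hu=\eu^\circ$ with probability tending to one. This is the asserted equality, and the limit law follows from \eqref{source}.

\emph{Cases (ii) and (iii).} The pair $(l\lambda_n/n,\,l\eta_n/n)$ has a finite limit $(\lambda,\eta)$, equal to $(\lambda_0,\eta_0)$ in case (ii) and to $(1,0)$ in case (iii). We apply Lemma~\ref{limit} with $J=\cS$. Condition (a) follows from \eqref{active}, \eqref{inactive} and $|Q_j(t)|\le(a_j+b_j)|t|$. For $j\in\cS$ and $|t|\le l|\beta_j^*|$, we have $|t+l\beta_j^*|-|l\beta_j^*|=\sgn(\beta_j^*)t$. As $l\to\infty$, \eqref{active} gives condition (b) with
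\[
q(\eu,\ezeta)=\sum_{j\in\cS}\Big(\lambda s_ju_j+\eta|\beta_j^*|^{\gamma_2}\big(|u_j-\zeta_j|-|\zeta_j|\big)\Big).
\]
The terms $|\zeta_j|$ do not affect the minimizer.

It remains to find $(\ew,\exi)$. The vector $\eG(\oo)$ depends only on the target errors, and $\ezeta$ only on the source errors. By independence, \eqref{source} and \eqref{clt},
\[
n^{1/2}l^{-1}(\eG(\oo),\ezeta)\toL(\eW,r_0^{1/2}\ez).
\]
Thus $(\ew,\exi)=(\eW,r_0^{1/2}\ez)$ in case (ii). In case (iii), $l=o(n^{1/2})$ and $(\ew,\exi)=(\oo,\oo)$. The lemma gives the two stated limits.

Finally, let $\gamma_1=0$ in case (iii). Again $(\ew,\exi)=(\oo,\oo)$, and now $a_j=1$ and $b_j\toP0$ for every $j$. The lemma applies with $J=\{1,\dots,p\}$ and $q(\eu,\ezeta)=\sum_{j\in\cS}s_ju_j+\sum_{j\notin\cS}|u_j|$, and gives \eqref{limit3zero}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sparse}}]
By Theorem~\ref{main}, $\hu=O_\PP(1)$. So $\widehat\eb_n$ is consistent, and $\PP[\cS\subseteq\widehat{\mathcal S}_{m,n}]\to1$. Take the test point $\overline\eu\equiv(\widehat u_j\ind_{j\in\cS})_j$. By \eqref{key} and \eqref{inactive},
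\[
\big(A-\|\eG(\overline\eu)\|_\infty\big)\sum_{j\notin\cS}|\widehat u_j|\le0.
\]
By \eqref{bounded}, the bracket is positive with probability tending to one, and in that event $\widehat{\mathcal S}_{m,n}\subseteq\cS$.
\end{proof}

\end{document}
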